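# Optimal Column Transformations from Fused LASSO to LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

A fused LASSO problem on a tree becomes a plain LASSO problem after a column transformation of the design matrix, so safe feature selection applies to it. We ask how closely such a transformation can imitate the fused penalty on other graphs when it may use $N$ columns for $p$ features. For grids of any fixed dimension $d\ge2$, and $N$ at least a suitable constant multiple of $p$, we prove that the best possible distortion of the penalty is
$$\Theta\Big(1+\frac{\log p}{\log\log N}\Big).$$
Thus $O(p)$ explicit columns are as good, up to a constant factor, as any polynomial number of columns. A large constant distortion $\kappa$ costs $\exp(p^{\Theta(1/\kappa)})$ columns. For $N\ge p^5$, the same formula gives the worst case over weighted planar graphs, and treewidth two already attains it. The lower bound assumes nothing about the columns, so it also applies to arbitrary congestion approximators.

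## 1. Introduction

Fused LASSO encourages neighboring features to share a coefficient. Let $G=(V,E)$ be a connected simple graph on $p$ features with edge weights $w_{uv}>0$. For a design matrix $X$ and a nonnegative loss $F$, the problem is
$$\min_\beta\ F(X\beta)+\lambda\,\mathrm{TV}(\beta),\qquad \mathrm{TV}(\beta)=\sum_{uv\in E}w_{uv}|\beta_u-\beta_v|.\tag{1}$$
Ren, Huang, Huang and Qian (2018, Theorem 6) apply their safe active incremental feature selection method (SAIF) to (1) when $G$ is a tree. They substitute $\beta=Ta+b\mathbf 1$, where $T$ has $p-1$ columns, and solve the equivalent LASSO problem
$$\min_{a,b}\ F(XTa+bX\mathbf 1)+\lambda\|a\|_1.\tag{2}$$
SAIF is designed to spend little time on inactive columns. It is therefore tempting to handle other graphs with a much wider matrix $T$, and to accept some error in the penalty. This paper determines how much the extra columns can buy.

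We begin with three related lines of work and then summarize the results.

### 1.1 Exact Transformations

Elad et al. (2007) turn an $\ell_1$ analysis penalty into a LASSO penalty by taking the vertices of its unit ball as columns. Ortelli and van de Geer (2019) carry this out for graphs. They obtain one column for each division of $V$ into two connected parts. Grids have exponentially many such divisions, but this count does not show whether a few columns give a good approximation.

### 1.2 Wavelet Dictionaries

Cohen et al. (1999) prove that the Haar coefficients of a planar function of bounded variation lie in weak $\ell_1$. On an image with $p$ pixels, a Haar LASSO penalty is consequently within a factor $O(\log p)$ of total variation. Results on a particular basis leave open what an arbitrary redundant dictionary can do.

### 1.3 Congestion Approximators

The dual form of our question concerns the congestion approximators of Sherman (2013). The tree distributions of Räcke (2008) give a factor $O(\log p)$ on every graph with polynomially many columns. Approximators formed from a single hierarchy of cuts are studied by Räcke and Shah (2014) and in the recent preprint *One Tree for All Cuts*.

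Oblivious routing on grids must lose a factor $\Omega(\log p)$ (Bartal and Leonardi, 1997; Maggs et al., 1997). That bound does not cover general approximators, and our upper bound shows that it fails for them. Al-Najjar et al. (2021) use a recursive network to show that robust multicommodity congestion is hard to approximate within $\Omega(\log p/\log\log p)$, assuming the exponential time hypothesis. Our bounds concern size and are unconditional. We know of no earlier tight trade-off between size and quality for unrestricted approximators.

### 1.4 Our Contributions

We prove a lower bound for every matrix $T$ on the grid and match it with an explicit construction (Theorem 1). The lower bound covers redundant wavelets, curvelets and learned dictionaries alike. We then show that treewidth two is already as hard as the grid, and that weighted graphs excluding a fixed minor are no harder (Theorem 2).

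Nested random cuts are familiar from the routing lower bounds above. The additional step here is a tail bound strong enough to defeat all $N$ columns at once, whatever their scales. The upper bound for minor-free graphs uses hierarchical random partitions (Bartal, 1996), density nets (Chan et al., 2006), and the duality between lengths and capacities of Räcke (2008).

## 2. Column Transformations for Fused LASSO

Logarithms have base 2 unless indicated. For $U\subseteq V$, let $\mathbf 1_U$ be its indicator and $\partial U$ the set of edges leaving it. We call $U$ a *bond* if $U$ and $V\setminus U$ are both nonempty and connected.

### 2.1 Distortion

For $T=[t_1,\dots,t_N]\in\mathbb R^{p\times N}$, define
$$\|\beta\|_T=\min\{\|a\|_1:\ \beta=Ta+b\mathbf 1\text{ for some }b\},$$
with value $+\infty$ if there is no representation. Problem (2) is problem (1) with $\mathrm{TV}$ replaced by $\|\cdot\|_T$.

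We call $T$ *normalized* if $\mathrm{TV}(t_i)\le1$ for all $i$, or equivalently if $\mathrm{TV}\le\|\cdot\|_T$. This can always be arranged by rescaling $T$ and $\lambda$. A normalized $T$ has *distortion at most $\kappa$* if
$$\mathrm{TV}(\beta)\le\|\beta\|_T\le\kappa\,\mathrm{TV}(\beta)\qquad\text{for all }\beta.$$
Let $\kappa(G,N)\ge1$ be the infimum of the distortion over matrices with at most $N$ columns.

**Lemma 1** *For normalized $T$ and $\kappa\ge1$, the following are equivalent.*

*a) $T$ has distortion at most $\kappa$.*

*b) For all $X$, $F\ge0$ and $\lambda>0$, the optimal value of (2) is at most $\kappa$ times that of (1).*

*c) $z^\top\beta\le\kappa\,\|T^\top z\|_\infty\,\mathrm{TV}(\beta)$ for all $\beta$ and all $z\perp\mathbf 1$.*

**Proof:** Clearly a) implies b). For the converse, take $X=I$ and $F(\beta)=\frac12\|y-\beta\|_2^2$. As $\lambda\downarrow0$, the two optimal values divided by $\lambda$ tend to $\|y\|_T$ and $\mathrm{TV}(y)$. The equivalence of a) and c) follows from linear programming duality, which gives
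$$\|\beta\|_T=\sup\{z^\top\beta:\ z\perp\mathbf 1,\ \|T^\top z\|_\infty\le1\}.\tag{3}$$
(Q.E.D.)

**Remark 1** *On problem (2), SAIF stops recruiting features by certifying $\|T^\top z\|_\infty\le1$, where $z=X^\top\theta\perp\mathbf 1$ and $\theta$ is the dual optimum of its sub-problem. Dual feasibility for (1) means $z^\top\beta\le\mathrm{TV}(\beta)$ for all $\beta$. By c), the distortion is exactly the worst-case factor between these two conditions. Moreover, $\max\{z^\top\beta:\mathrm{TV}(\beta)\le1\}$ is the least congestion of a flow with demands $z$. So c) also says that $T^\top$ is a congestion approximator of quality $\kappa$.*

### 2.2 Columns from Level Sets

Consider a partition of $V$ into $k$ classes. For each way to divide the classes into two nonempty groups, take the union $U$ of one group and form $\mathbf 1_U/\mathrm{TV}(\mathbf 1_U)$. We call these vectors the *columns of the partition*. There are fewer than $2^{k-1}$ of them. The next lemma records two standard consequences of the coarea formula.

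**Lemma 2** *a) If $\beta$ is constant on the classes of a partition and $T$ contains the columns of that partition, then $\|\beta\|_T\le\mathrm{TV}(\beta)$.*

*b) Every $\beta$ can be written as $b\mathbf 1+\sum_jc_j\mathbf 1_{U_j}$ with at most $p^2$ bonds $U_j$ and $\sum_j|c_j|\,\mathrm{TV}(\mathbf 1_{U_j})=\mathrm{TV}(\beta)$.*

**Proof:** Let $v_0<v_1<\cdots$ be the values of $\beta$, and put $S_i=\{\beta\ge v_i\}$. Then
$$\beta=v_0\mathbf 1+\sum_{i\ge1}(v_i-v_{i-1})\mathbf 1_{S_i},\qquad \mathrm{TV}(\beta)=\sum_{i\ge1}(v_i-v_{i-1})\mathrm{TV}(\mathbf 1_{S_i}).$$
This proves a), because replacing a set by its complement changes only a sign and a constant.

For b), split each $S_i$ into connected components. Each component is determined by any vertex in it where $\beta$ is smallest, so at most $p$ different sets occur. For each such set $U$, write $\mathbf 1_U=\mathbf 1-\sum_{U'}\mathbf 1_{U'}$, where $U'$ runs over the components of $V\setminus U$. These are bonds because $G$ is connected. Both splittings partition the boundary edges. (Q.E.D.)

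## 3. Distortion Analysis for Grids

**Theorem 1** *Let $G$ be the grid $\{0,\dots,m-1\}^d$ with unit weights, where $m,d\ge2$ and $p=m^d$.*

*a) For every $N\ge p$,*
$$\kappa(G,N)\ge\frac{\log m}{90\log\log N}.$$

*b) There is a constant $C_d$ such that, for every $N\ge2^{2^d+d}p$,*
$$\kappa(G,N)\le C_d\Big(1+\frac{\log p}{\log\log N}\Big).$$

### 3.1 Lower Bound

We construct a random set $S$ and a random dual vector $z$. The set correlates with $z$ at $L$ different scales. A set chosen in advance will, with high probability, collect the equivalent of only eight scales.

Fix a graph with unit weights, $p\ge4$ vertices, and a number $N\ge p$. Put
$$K=\lceil\log p\cdot\log(Np^3)\rceil,\qquad\text{so that}\qquad 16\le K\le(\log N)^5.\tag{4}$$
A *random refinement* of depth $L$ is built from sets of edges, called *pieces*. There is one piece of level $L$. Each piece of level $\ell\ge1$ contains $2K$ disjoint pieces of level $\ell-1$, arranged in $K$ pairs. The top piece is selected. Inside every selected piece, one member of each pair is selected by an independent fair coin.

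Each piece $Q$ of level $\ell<L$ carries a vector $z_Q\perp\mathbf 1$. We require two properties for every bond $U$:

**(A)** $|z_Q^\top\mathbf 1_U|\le\min\{|Q\cap\partial U|,\ K^{\ell+1}\}$ for every piece $Q$ of level $\ell<L$.

**(B)** Among the levels $\ell<L$ with $K^\ell>|\partial U|$, at most one contains a piece with $z_Q^\top\mathbf 1_U\ne0$.

Let $z$ be the sum of $z_Q$ over all selected pieces of levels $0,\dots,L-1$.

**Lemma 3** *Assume (A), (B) and $1\le L\le\log p$.*

*a) Every fixed bond $U$ satisfies $\Pr\big(|z^\top\mathbf 1_U|>8|\partial U|\big)\le e^{-K/L}$.*

*b) Fix a normalized $T$ with at most $N$ columns. With probability at least $1-1/p$, we have $\|\beta\|_T\ge z^\top\beta/8$ for all $\beta$.*

The proof is in Appendix A.

**Proof of Theorem 1-a):** First let $d=2$. Put $L=\lfloor\log_Km\rfloor-1$, and suppose for now that $L\ge1$. Then $W=K^{L+1}\le m$ and $L+1\le\log p\le K$.

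*The pieces.* A piece of level $\ell$ consists of the vertical edges of a box $I\times[h,h+K^\ell]$, where $I$ is an interval of $K^{\ell+1}$ horizontal positions. The top piece has $I=\{0,\dots,W-1\}$ and $h=0$. To refine a box, split $I$ into $K$ equal intervals. Each of these intervals $I'$ gives the pair
$$I'\times[h+jK^{\ell-1},\ h+(j+1)K^{\ell-1}],\qquad j\in\{1,2\}.$$
Define $z_Q$ by
$$z_Q^\top\beta=\sum_{x\in I}\big(\beta(x,h)-\beta(x,h+K^\ell)\big).$$
For $\beta=\mathbf 1_U$, each summand is at most one in absolute value. It is nonzero only if $Q$ contains an edge of $\partial U$ at position $x$. This proves (A).

*Property (B).* Let $s=|\partial U|$, and let $\ell_0<L$ be the least level with $K^{\ell_0}>s$. If there is no such level, there is nothing to prove. Since $s<m$, some vertical line of the grid contains no edge of $\partial U$. After replacing $U$ by its complement if necessary, this line avoids $U$.

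Every row meeting $U$ then contains a horizontal edge of $\partial U$. As $U$ is connected, it lies in at most $s$ consecutive rows. At most one of these rows has a height divisible by $K^{\ell_0}$.

For a piece of level $\ell<L$, both heights supporting $z_Q$ are divisible by $K^\ell$ and not by $K^{\ell+1}$. Indeed, their base-$K$ digit in position $\ell$ is 1, 2 or 3. A given height therefore occurs on at most one level, and (B) follows.

*The hard image.* For $x<W$, let $H(x)$ be the lower height of the selected level-0 box at position $x$. Put
$$S=\{(x,h):\ x<W,\ h\le H(x)\}.$$
Every selected box has its lower side in $S$ and its upper side outside $S$. The selected boxes on each level have total width $W$, so $z^\top\mathbf 1_S=LW$.

We can write $H(x)=\sum_{\ell<L}j_\ell(x)K^\ell$, where $j_\ell(x)\in\{1,2\}$ is constant on consecutive intervals of length $K^{\ell+1}$. Hence $H$ has variation at most $LW/K$. The rest of $\partial S$ consists of $W$ vertical edges and at most $K^L=W/K$ edges at the right end. Thus
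$$\mathrm{TV}(\mathbf 1_S)\le W+(L+1)W/K\le2W.$$
By Lemma 3-b), every fixed normalized $T$ with at most $N$ columns satisfies
$$\|\mathbf 1_S\|_T\ge\frac L{16}\,\mathrm{TV}(\mathbf 1_S)\quad\text{with probability at least }1-1/p.\tag{5}$$
So $16\,\kappa(G,N)\ge L$, which is also trivially true when $L\le0$. Using $\kappa(G,N)\ge1$ and (4), we obtain
$$18\,\kappa(G,N)\ge L+2>\frac{\log m}{\log K}\ge\frac{\log m}{5\log\log N}.$$

*Higher dimensions.* Let $T$ have distortion $\kappa$ in dimension $d>2$. Summing each column over the last $d-2$ coordinates gives a normalized matrix $T'$ on the planar grid. Extend a planar image $\beta$ constantly in those coordinates. The extension has a representation by $T$ of cost at most $\kappa m^{d-2}\mathrm{TV}(\beta)$. Sum this representation over the same coordinates and divide by $m^{d-2}$. This gives $\|\beta\|_{T'}\le\kappa\,\mathrm{TV}(\beta)$, so the planar bound applies. (Q.E.D.)

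**Remark 2** *The distribution of $S$ depends only on $p$ and $N$. By (5), one distribution of binary images with perimeter $O(\sqrt p)$ is hard for every dictionary of size $N$.*

### 3.2 Upper Bound

The Haar system pays a constant for each dyadic scale. We pay one constant for several scales by listing all unions of small cubes inside a larger cube. There are few cubes at coarse scales, so we can afford longer lists there.

**Algorithm 1 (Grid transformation).** The input is $m=2^J$ and an integer $k\ge2^d$. Start with $j=0$ and no columns. While $j<J$:

1. Set $j'=\min\{J,\ j+\lfloor\frac1d\log(k+j)\rfloor\}$.
2. For each dyadic cube $C$ of side $2^{j'}$, partition $V$ into the dyadic subcubes of $C$ of side $2^j$ and, if it is nonempty, $V\setminus C$. Append the columns of this partition to $T$.
3. Set $j=j'$.

**Lemma 4** *Algorithm 1 returns at most $2^kp$ columns. If it makes $R$ passes through its loop, the distortion is at most $(2d+3)R$, and*
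$$R=O_d\Big(1+\frac J{\log\max\{k,J\}}\Big).$$

Appendix B proves Lemma 4 and deduces Theorem 1-b).

**Remark 3** *The scores $T^\top z$ used by SAIF can be computed without forming $XT$. First sum $z$ over all dyadic cubes. The sum over each listed union then follows from a smaller union by one addition. With the normalizing constants stored, this takes $O_d(2^kp)$ operations.*

## 4. Extension to Planar and Minor-Free Graphs

Trees have distortion one with $p-1$ columns. The next theorem shows that the full loss appears at treewidth two.

**Theorem 2** *Let $p\ge4$.*

*a) For every $N\ge p$, there is a graph $G$ with $p$ vertices, unit weights and treewidth at most two such that*
$$\kappa(G,N)\ge\frac{\log p}{54\log\log N}.$$

*b) Suppose $G$ has $p$ vertices, arbitrary positive weights and no complete minor on $r$ vertices. For every $N\ge p^5$,*
$$\kappa(G,N)\le1+C\,\frac{\log r\,\log p}{\log\log N},$$
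*where $C$ is an absolute constant.*

Part a) is another application of Lemma 3. For part b), we use the following published result.

**Random partitions** (Conroy and Filtser, 2025, Theorem 2; for fixed $r$, Klein et al., 1993). *Let $\rho$ be the shortest-path metric for any positive edge lengths on a graph with no complete minor on $r$ vertices. For every $\Delta>0$, there is a random partition into sets of $\rho$-diameter at most $\Delta$ that separates any $u,v$ with probability at most $\sigma\rho(u,v)/\Delta$, where $\sigma=O(\log r)$.*

Their theorem is stated for balls. The form above follows by applying it to the ball of radius $\rho(u,v)$ around $u$.

A *$k$-splitting* is a list of maps $a_i:V\to V$, each taking at most $k$ values, such that $\beta-\sum_i\beta\circ a_i$ is a constant vector for every $\beta$. These maps take the place of the cubes in Algorithm 1.

**Lemma 5** *Let $\rho$ and $\sigma$ be as above. Let $k\ge2$ be an integer and $J=\lfloor\log_kp\rfloor$. There is a random $k$-splitting with at most $1+3pJ$ maps such that*
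$$\mathbb E\sum_i\rho\big(a_i(u),a_i(v)\big)\le(1+216\,\sigma J)\,\rho(u,v)\qquad\text{for all }u,v.$$

Appendix C proves Lemma 5 and Theorem 2.

**Remark 4** *For $N\ge p^5$, Theorem 2 gives worst-case distortion $\Theta(1+\log p/\log\log N)$ in every proper minor-closed class containing all graphs of treewidth two. Examples are planar graphs, graphs of bounded genus, and graphs of treewidth at most a fixed $t\ge2$.*

## 5. Conclusions

We have determined the cost of extending the tree transformation used by SAIF to grids and, in the worst case, to graphs excluding a fixed minor. On a grid, linearly many columns give distortion $\Theta(\log p/\log\log p)$, and even quasi-polynomially many cannot improve this order. For every fixed $\varepsilon>0$, constant distortion is possible with $\exp(p^\varepsilon)$ columns. These statements are asymptotic, and we have not optimized the constants.

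The lower bound concerns columns chosen before the response is seen. It does not restrict methods that generate columns from the residual by minimum cuts, such as cut pursuit (Landrieu and Obozinski, 2017). For arbitrary graphs and sufficiently large polynomial $N$, our lower bound and the upper bound of Räcke (2008) differ by a factor $O(\log\log p)$. We leave that gap open.

## Appendix A. Proof of Lemma 3

a) Let $s=|\partial U|$, and choose the integer $i$ with $K^i\le s<K^{i+1}$. Let $B_\ell$ be the sum of $|z_Q^\top\mathbf 1_U|$ over the selected pieces of level $\ell<L$. These pieces are disjoint, so (A) gives $B_\ell\le s$.

By (B), the levels above $i$ contribute at most $s$ in total. Levels $i$ and $i-1$ contribute at most $2s$. It remains to bound levels $0,\dots,q$, where $q=\min\{i-2,L-1\}$. If $q<0$, we are done.

Condition on the selected pieces of level $q$. For each such piece $Q$, let $Z_Q$ be the sum of $|z_{Q'}^\top\mathbf 1_U|$ over $Q$ and its selected descendants. The variables $Z_Q$ are conditionally independent.

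There are $K^t$ selected descendants $t$ levels below $Q$, and each contributes at most $K^{q-t+1}$. Hence
$$0\le Z_Q\le LK^{q+1}\le M,\qquad M=Ls/K.$$
An edge of $Q$ lies in a selected piece $t$ levels below $Q$ with probability at most $2^{-t}$. By (A),
$$\mathbb EZ_Q\le2|Q\cap\partial U|,\qquad\text{so}\qquad\sum_Q\mathbb EZ_Q\le2s.$$
Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbb Ee^{Z_Q/M}\le\exp((e-1)\mathbb EZ_Q/M)$. Markov's inequality gives
$$\Pr\Big(\sum_QZ_Q>5s\Big)\le\exp\Big(\frac{(2(e-1)-5)s}{M}\Big)\le e^{-K/L}.$$
Outside this event, $|z^\top\mathbf 1_U|\le s+2s+5s$. The bound holds for every value of the conditioning, so it holds unconditionally.

b) Apply Lemma 2-b) to each column of $T$. This produces at most $Np^2$ bonds, all fixed before the random selection. By (4), $K/L\ge\log(Np^3)\ge\ln(Np^3)$. So with probability at least $1-1/p$, all these bonds satisfy $|z^\top\mathbf 1_U|\le8|\partial U|$. On that event, every column $t$ satisfies $|z^\top t|\le8\,\mathrm{TV}(t)\le8$. Now use (3). (Q.E.D.)

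## Appendix B. Proofs of Lemma 4 and Theorem 1-b)

**Proof of Lemma 4:** Let $0=j_0<\dots<j_R=J$ be the successive values of $j$. They increase strictly because $k\ge2^d$.

*Columns.* Pass $i$ handles $p2^{-dj_i}$ cubes, each with at most $k+j_{i-1}$ subcubes. Since $d\ge2$, the number of columns is at most
$$\sum_{i=1}^Rp\,2^{k+j_{i-1}-dj_i}\le2^kp\sum_{i=1}^R2^{-j_i}\le2^kp.$$

*Passes.* Every pass except the last has $j_i-j_{i-1}\ge\log(k+j_{i-1})/(2d)$. If $k\ge J$, this gives $R\le1+2dJ/\log k$. If $k<J$, at most $\sqrt J+1$ passes start below $\sqrt J$. Each remaining pass except the last advances by at least $(\log J)/(4d)$. The bound on $R$ follows in both cases.

*Distortion.* Let $A_j$ replace a vector by its average on each dyadic cube of side $s=2^j$. We first check that
$$\mathrm{TV}(A_j\beta)\le\mathrm{TV}(\beta).\tag{6}$$
The face between adjacent cubes $C$ and $C+se_\nu$ contributes at most $s^{-1}\sum_{x\in C}|\beta(x+se_\nu)-\beta(x)|$ to the left side. Expand each difference along its segment. Each edge belongs to at most $s$ of these segments, which proves (6).

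Next, let $\gamma$ vanish outside a cube $C$ of side $s$ and have mean zero. Write $\mathrm{TV}_C$ for the variation on edges inside $C$. We claim that
$$\mathrm{TV}(\gamma)\le(2d+3)\,\mathrm{TV}_C(\gamma).\tag{7}$$
Let $M_\nu$ average along coordinate $\nu$ inside $C$. These maps are $\ell_1$ contractions, and
$$\gamma=\sum_{\nu=1}^dM_1\cdots M_{\nu-1}(\gamma-M_\nu\gamma).$$
The norm $\|\gamma-M_\nu\gamma\|_1$ is at most $s$ times the variation inside $C$ in direction $\nu$. Thus $\|\gamma\|_1\le s\,\mathrm{TV}_C(\gamma)$.

At either end of an axis-parallel line in $C$, the value of $|\gamma|$ is at most its mean on the line plus the variation on the line. The edges leaving $C$ therefore contribute at most $2d\|\gamma\|_1/s+2\,\mathrm{TV}_C(\gamma)$. This proves (7).

Finally, write
$$\beta=A_J\beta+\sum_{i=1}^R\ \sum_{C\text{ of side }2^{j_i}}(A_{j_{i-1}}\beta-A_{j_i}\beta)\,\mathbf 1_C.$$
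The first term is constant. Each other term has mean zero and is constant on the classes of a partition used by Algorithm 1. By Lemma 2-a) and (7), its $T$-norm is at most $(2d+3)\mathrm{TV}_C(A_{j_{i-1}}\beta)$. Sum over $C$, apply (6), and sum over $i$. (Q.E.D.)

**Proof of Theorem 1-b):** Choose $J$ with $m\le2^J<2m$, and put $k=\lfloor\log(N/p)\rfloor-d\ge2^d$. Run Algorithm 1 on the grid of side $2^J$ and restrict its columns to $G$. There are at most $2^{k+d}p\le N$ columns, and they remain normalized.

Any $\beta$ extends to the larger grid by the reflection $x\mapsto2m-1-x$ in each coordinate. This multiplies its variation by at most $2^d$. Restricting a representation of the extension gives distortion at most $2^d(2d+3)R$. Since $\log N\le k+d+1+dJ$, we have $\log\log N=O_d(\log\max\{k,J\})$. Lemma 4 completes the proof. (Q.E.D.)

## Appendix C. Proofs of Lemma 5 and Theorem 2

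**Proof of Lemma 5:** We build a tree of clusters, give each cluster a center, and cut the tree into blocks that each use few centers.

*Clusters.* The scales are consecutive powers of 4. The smallest is below every positive distance, and the largest two are at least the diameter. At the largest two scales, use the partition $\{V\}$. At each other scale, draw a random partition and intersect it with all partitions at larger scales.

The clusters, each labeled by its scale $\Delta_C$, form a tree with singleton leaves. Write $C^+$ for the parent of $C$. By a geometric sum, $u$ and $v$ lie in different clusters of scale $\Delta$ with probability at most
$$\tfrac43\,\sigma\rho(u,v)/\Delta.\tag{8}$$

*Centers.* For $0\le j\le J$, let $R_j(v)$ be the least radius for which the closed ball $B(v,R_j(v))$ contains at least $k^j$ vertices. Call this ball the *$j$-core* of $v$. Note that $R_j(u)\le R_j(v)+\rho(u,v)$.

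Scan the vertices in increasing order of $R_j$. Put a vertex in $Y_j$ if its $j$-core is disjoint from those already chosen. Every $v$ then has a representative $y\in Y_j$ with $R_j(y)\le R_j(v)$ and $\rho(v,y)\le2R_j(v)$.

The *rank* of a cluster $C$ is the largest $j\le J$ such that some $v\in C$ has $R_j(v)\le\Delta_C$. Its center $c(C)$ is the representative in $Y_j$ of one such $v$. For every $u\in C$,
$$\rho(u,c(C))\le3\Delta_C,\qquad R_j(c(C))\le\Delta_C,\qquad|B(u,\Delta_C)|<k^{j+1}.\tag{9}$$
For $j=J$, the last inequality holds because $p<k^{J+1}$. Ranks never increase down the tree. The top two clusters have rank $J$. A leaf $\{u\}$ has rank zero and center $u$.

*Blocks.* Mark a cluster if it has a grandparent of larger rank. Delete the tree edge above each marked cluster, and call the resulting subtrees *blocks*. An unmarked cluster other than the root has the same rank as its parent, so rank is constant within a block.

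Each block has fewer than $k$ different centers. For the root block this follows from $|Y_J|k^J\le p<k^{J+1}$. It is also clear for a block with one cluster.

In any other block, the top cluster $C$ has an unmarked child. The rank $j$ of the block therefore equals the rank of $C^+$. Fix $u\in C$. By (9), the $j$-core of $c(C)$ lies in $B(u,4\Delta_C)$, and the $j$-cores of the other centers lie in $B(u,2\Delta_C)$. By (9) applied to $C^+$, the ball $B(u,4\Delta_C)$ has fewer than $k^{j+1}$ vertices. Different centers have disjoint cores of size at least $k^j$, so there are fewer than $k$ centers.

*Maps.* Consider the block with top $C$. For $u\in C$, let $a_C(u)$ be the center of the lowest cluster of this block containing $u$. For $u\notin C$, put $a_C(u)=c(C^+)$. This map takes at most $k$ values. Telescoping along the path from the root to $\{u\}$ gives
$$\beta(u)=\beta(a_{\rm root}(u))+\sum_{C\text{ marked}}\big[\beta(a_C(u))-\beta(c(C^+))\big].$$
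The subtracted terms do not depend on $u$, so the maps form a $k$-splitting.

*Cost.* Suppose that $C\ni u$ is marked and its grandparent has rank $j$. Then $j\ge1$ and $R_j(u)>\Delta_C$. The grandparent contains a vertex $v$ with $R_j(v)\le16\Delta_C$ and $\rho(u,v)\le16\Delta_C$. Hence
$$R_j(u)/32\le\Delta_C<R_j(u).$$
For each $j$, at most three powers of 4 satisfy these inequalities. So the scales of marked clusters containing $u$ belong to a *deterministic* set of size at most $3J$. In particular, there are at most $1+3pJ$ maps.

Now fix $u\ne v$. Let $\mathcal M$ be the set of marked clusters containing exactly one of them. For $C\in\mathcal M$, (9) gives
$$\rho(a_C(u),a_C(v))\le3\Delta_C+12\Delta_C.$$
The only other map that can distinguish $u$ from $v$ belongs to the block containing their lowest common cluster. If no member of $\mathcal M$ contains $u$, this map sends $u$ to itself. Otherwise it sends $u$ to $c(C^+)$, where $C$ is the highest such member, and so moves $u$ by at most $12\Delta_C$. The same holds for $v$. Thus
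$$\sum_C\rho(a_C(u),a_C(v))\le\rho(u,v)+27\sum_{C\in\mathcal M}\Delta_C.$$
Apply (8) at the at most $3J$ possible scales for each of $u$ and $v$. The last sum has expectation at most $2\cdot3J\cdot\frac43\sigma\rho(u,v)=8\sigma J\rho(u,v)$, which gives the claim. (Q.E.D.)

**Proof of Theorem 2:** a) Take $K$ from (4), and let $L$ be the largest integer with $(2K)^L<p$. Let $H_0$ be one edge from a source to a sink. Form $H_\ell$ from $K$ parallel branches, each consisting of two copies of $H_{\ell-1}$ in series. Then $H_L$ is series-parallel and has $(2K)^L$ edges, hence at most $p$ vertices. Attach leaves to its sink to obtain a graph $G$ with $p$ vertices.

Suppose $L\ge1$. The pieces of level $\ell$ are the edge sets of the copies of $H_\ell$, paired along the branches. Put
$$z_Q=K^\ell\big(\mathbf 1_{\{\text{source of }Q\}}-\mathbf 1_{\{\text{sink of }Q\}}\big).$$
A piece of level $\ell$ contains $K^\ell$ edge-disjoint paths between its terminals. Thus $z_Q^\top\mathbf 1_U\ne0$ implies $|Q\cap\partial U|\ge K^\ell$. Both (A) and (B) follow.

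Define $S$ recursively, starting with the source inside and the sink and added leaves outside. On each branch of a selected copy, put the unselected subcopy entirely inside $S$ if it is next to the source, and entirely outside otherwise. Every selected copy then has its source in $S$ and its sink outside. The boundary $\partial S$ consists of the $K^L$ selected edges, and $z^\top\mathbf 1_S=LK^L$.

Lemma 3-b) gives $8\,\kappa(G,N)\ge L$, which is also true when $L=0$. Therefore
$$9\,\kappa(G,N)\ge L+1\ge\frac{\log p}{\log(2K)}\ge\frac{\log p}{6\log\log N}.$$

b) Put $k=\lfloor\frac15\log N\rfloor\ge2$, $J=\lfloor\log_kp\rfloor$ and $\kappa=1+216\,\sigma J$.

Consider a $k$-splitting with at most $1+3pJ$ maps. For every map $a_i$ and edge $uv$, choose a simple path from $a_i(u)$ to $a_i(v)$ and give it weight $w_{uv}$. Let $\Lambda_e$ be the total weight of the paths using $e$. The triangle inequality gives
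$$\sum_i\mathrm{TV}(\beta\circ a_i)\le\sum_{uv\in E}\Lambda_{uv}|\beta_u-\beta_v|.\tag{10}$$
Only finitely many load vectors $\Lambda$ arise in this way.

Given positive edge lengths $\xi$, apply Lemma 5 and use shortest paths. Since $\rho(u,v)\le\xi_{uv}$ on edges, some load vector satisfies $\xi^\top\Lambda\le\kappa\,\xi^\top w$. By finiteness and continuity, this remains true for all $\xi\ge0$. The minimax theorem now gives a convex combination of load vectors that is at most $\kappa w$ in every coordinate. By Carathéodory's theorem, it needs at most $|E|+1$ terms.

For each map in the corresponding splittings, include in $T$ the columns of its partition into fibers. This matrix is normalized, and its number of columns is at most
$$(|E|+1)(1+3p\log p)\,2^k\le p^42^k\le N.$$
For each of these splittings, Lemma 2-a) gives $\|\beta\|_T\le\sum_i\mathrm{TV}(\beta\circ a_i)$. Averaging (10) over the convex combination yields $\|\beta\|_T\le\kappa\,\mathrm{TV}(\beta)$.

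Finally, $\log N<5(k+1)\le k^4$, so $J\le4\log p/\log\log N$. Since $\sigma=O(\log r)$, the claimed bound follows. (Q.E.D.)

## References

Y. Al-Najjar, W. Ben-Ameur and J. Leguay. On the approximability of robust network design. *Theoretical Computer Science*, 2021.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

Y. Bartal and S. Leonardi. On-line routing in all-optical networks. *ICALP*, 1997.

T.-H. H. Chan, M. Dinitz and A. Gupta. Spanners with slack. *ESA*, 2006.

A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *American Journal of Mathematics*, 1999.

J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. *STOC*, 2025. arXiv:2504.00278.

M. Elad, P. Milanfar and R. Rubinstein. Analysis versus synthesis in signal priors. *Inverse Problems*, 2007.

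P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

L. Landrieu and G. Obozinski. Cut pursuit: Fast algorithms to learn piecewise constant functions on general weighted graphs. *SIAM Journal on Imaging Sciences*, 2017.

B. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. *FOCS*, 1997.

*One Tree for All Cuts: Tight Bounds and Polynomial-Time Constructions.* Preprint, arXiv:2612.47002.

F. Ortelli and S. van de Geer. Synthesis and analysis in total variation regularization. arXiv:1901.06418, 2019.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. *ESA*, 2014.

S. Ren, J. Z. Huang, S. Huang and X. Qian. Safe active feature selection for sparse learning. arXiv:1806.05817, 2018.

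J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.
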